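\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{A Short Convergence Proof for Regularized Off-Policy TD-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence theorem of Liu, Mahadevan and Liu for regularized off-policy TD-learning (RO-TD): with probability one, the averaged iterates approach the set of minimizers of the regularized objective. We work under their assumptions of finitely many states, a compact convex domain and bounded subgradients, with i.i.d.\ or mixing Markov samples. The dual projection is Euclidean. The stepsizes, which their statement leaves unspecified, may be any deterministic positive sequence that tends to zero and has infinite sum. The proof consists of one proximal inequality and one second-moment estimate. It uses no martingale convergence theorem, concentration inequality, auxiliary iteration or limiting differential equation.
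\end{abstract}

\section{Introduction}

Temporal-difference (TD) methods estimate the value of a policy from sampled transitions. With linear features and off-policy samples, plain TD can diverge, a defect repaired by the TDC algorithm of Sutton et al.\ \cite{tdc}. Liu, Mahadevan and Liu \cite{rotd} added feature selection to TDC. Their algorithm, RO-TD, minimizes the residual of the TDC linear system plus an $l_1$ penalty by stochastic descent-ascent. Their main theorem \cite[Proposition 1]{rotd} states that its averaged iterates converge with probability one (w.p.1) to the minimizer. The proof is deferred to a supplement that is not part of the arXiv version and that we have not consulted.

Several methods are available for analyzing iterations of this kind. Nemirovski et al.\ \cite{robust} bound the duality gap for independent samples, using an auxiliary iteration driven by the noise to handle the maximum in the gap. Wang et al.\ \cite{wang} treat Markov samples and non-increasing stepsizes by combining this auxiliary iteration with a five-term decomposition and Azuma's inequality. Bianchi and Hachem \cite{bh} obtain almost sure convergence of averaged forward-backward iterates, for i.i.d.\ data and square-summable stepsizes, from a limiting differential inclusion. Yu \cite{yu} analyzes gradient TD methods through limiting differential equations. The shortest related argument we know is that of Mertikopoulos and Zhou \cite[Theorem 4.13]{mz} for dual averaging in zero-sum games. It assumes conditionally unbiased noise and square-summable stepsizes, and it invokes the martingale strong law and Doob's convergence theorem. These works also provide rates or generality that we do not seek.

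In this paper, convergence of RO-TD is proved without these tools, for i.i.d.\ and Markov samples at once. We keep the boundedness assumptions of \cite{rotd}, use the Euclidean dual projection, and allow any deterministic, vanishing, non-summable stepsizes. The outline, telescoping followed by Jensen's inequality, is classical \cite{nedic,robust}. Three observations shorten it. First, the whole update is one proximal step on one Lipschitz function, so a single inequality shows both that the errors telescope and that the iterates move slowly. Second, the sampling error is affine in the comparison point, so finitely many scalar averages control it uniformly and no auxiliary iteration is needed. Third, after the iterate is delayed by a fixed number of steps, a second-moment estimate shows that each of these averages vanishes. The use of a delay is borrowed from Duchi et al.\ \cite{emd} and from \cite{wang}. The passage from second moments to almost sure convergence is Rajchman's argument along the squares \cite[Theorem 5.1.2]{chung}. Our contribution is the resulting proof, in which all of these steps are carried out in full.

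Section~\ref{sec:rl} recalls RO-TD, and Section~\ref{sec:prox} rewrites it as a proximal step. Section~\ref{sec:conv} states and proves the theorem, and then gives two extensions on which the proof does not depend. Section~\ref{sec:ex} shows by example why the stepsizes and the projection must be specified.

\section{Reinforcement Learning and the RO-TD Algorithm}\label{sec:rl}

A fixed policy in a Markov decision process induces a Markov reward process (MRP) with discount factor $\gamma\in[0,1)$. Sample $t=0,1,\dots$ consists of a state $s_t$, a reward $r_t$ and a successor $s_t'$. The two states have feature vectors $\phi_t,\phi_t'\in\R^d$. TDC has weights $x=[w;\theta]\in\R^{2d}$ and a parameter $\eta>0$, and it seeks a solution of $Ax=b$, where $A$ and $b$ are the means of
\begin{equation}\label{eq:Ab}
A_t=\begin{bmatrix}\eta\phi_t\phi_t^\top&\eta\phi_t(\phi_t-\gamma\phi_t')^\top\\
\gamma\phi_t'\phi_t^\top&\phi_t(\phi_t-\gamma\phi_t')^\top\end{bmatrix},
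\qquad
b_t=\begin{bmatrix}\eta r_t\phi_t\\ r_t\phi_t\end{bmatrix}.
\end{equation}
In the notation of Figure~\ref{fig:notation}, the objective of RO-TD on a convex set $X\subseteq\R^{2d}$ is
\[
J(x)=\|Ax-b\|_m+h(x),\qquad h(x)=\rho\|x\|_1,\quad\rho\ge0 .
\]
From a fixed point $z_0\in Z$, the algorithm iterates
\begin{equation}\label{eq:rotd}
\begin{aligned}
x_{t+1}&=\arg\min_{x\in X}\Big\{\alpha_th(x)+\tfrac12\|x-(x_t-\alpha_tA_t^\top y_t)\|^2\Big\},\\
y_{t+1}&=\Pi_n\big(y_t+\alpha_t(A_tx_t-b_t)\big),
\end{aligned}
\end{equation}
and outputs the averages $\bar x_N$ and $\bar y_N$.

In \cite{rotd} the first line is written without the constraint, as soft-thresholding, and the compact set $X$ enters through the assumptions. Equation (\ref{eq:rotd}) holds both when the constraint is enforced and when the soft-thresholded iterates remain in $X$ by themselves. Proposition 3 treats soft-thresholding with no assumption of confinement.

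\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.94\textwidth}
\begin{itemize}
\item $\|\cdot\|$ is the Euclidean norm, and $m,n\in[1,\infty]$ satisfy $1/m+1/n=1$.
\item $Y=\{y\in\R^{2d}:\|y\|_n\le1\}$, and $\Pi_n$ is the Euclidean projection onto $Y$.
\item $Z=X\times Y$, $z=(x,y)$ and $z_t=(x_t,y_t)$.
\item $\tau_N=\sum_{t=0}^N\alpha_t$, and $\av{a_t}_N=\tau_N^{-1}\sum_{t=0}^N\alpha_ta_t$ is the weighted average of a sequence $a_t$. In particular, $\bar z_N=(\bar x_N,\bar y_N)=\av{z_t}_N$.
\item $\F_t$ is generated by the samples before time $t$, and $\E_t=\E[\,\cdot\mid\F_t]$. Thus $z_t$ is $\F_t$-measurable.
\end{itemize}
\end{minipage}}
\caption{Summary of notation.}\label{fig:notation}
\end{figure}

\section{Saddle-Point Formulation and the Proximal Step}\label{sec:prox}

Define the mean and the sampled saddle functions
\[
\psi(x,y)=y^\top(Ax-b)+h(x),\qquad \psi_t(x,y)=y^\top(A_tx-b_t)+h(x).
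\]
By duality of norms, $J(x)=\max_{y\in Y}\psi(x,y)$. Put
\[
\ell_t(z)=\psi_t(x,y_t)-\psi_t(x_t,y).
\]
Then $\ell_t(z_t)=0$. Up to a term independent of $z$, the function $\ell_t(z)$ equals $y_t^\top A_tx-y^\top(A_tx_t-b_t)+h(x)$, so it is convex. Completing the squares in $x$ and in $y$ shows that (\ref{eq:rotd}) is the single step
\begin{equation}\label{eq:prox}
z_{t+1}=\arg\min_{z\in Z}\Big\{\alpha_t\ell_t(z)+\tfrac12\|z-z_t\|^2\Big\}.
\end{equation}
Passing from $\psi_t$ to $\psi$ introduces a sampling error:
\begin{align}
\psi(x_t,y)-\psi(x,y_t)&=-\ell_t(z)+\Delta_t(z),\label{eq:split}\\
\Delta_t(z)&=y_t^\top\big[(A_t-A)x-(b_t-b)\big]-y^\top\big[(A_t-A)x_t-(b_t-b)\big].\label{eq:Delta}
\end{align}

\section{Convergence Analysis}\label{sec:conv}

The first three assumptions are those of \cite{rotd}, with the sampling model written out and the unused conditions omitted.

\medskip\noindent
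\textbf{Assumption 1 (MDP)} \cite{rotd,tdc}: The MRP has finitely many states and is mixing, that is, irreducible and aperiodic. The samples are either i.i.d., with any distribution of $s_t$ (the off-policy model of \cite{tdc}), or consecutive transitions of the MRP. In the second case $A$ and $b$ are stationary means.

\smallskip\noindent
\textbf{Assumption 2 (Basis Function)} \cite{rotd,tdc}: Each state has a fixed feature vector in $\R^d$. We do not need the features to be linearly independent.

\smallskip\noindent
\textbf{Assumption 3 (Subgradient Boundedness)} \cite{rotd,nedic}: The convex set $X$ is compact, and $\|A_tx_t-b_t\|\le L$ and $\|A_t^\top y_t\|\le L$ for a constant $L$ and all $t$.

\smallskip\noindent
\textbf{Assumption 4 (Stepsize)}: The $\alpha_t>0$ are deterministic, $\alpha_t\to0$ and $\sum_t\alpha_t=\infty$.

\medskip
The statement in \cite{rotd} has no stepsize condition, but it needs one (Section~\ref{sec:step}). Assumption 4 admits every deterministic Robbins--Monro sequence, as well as slower ones such as $(t+1)^{-1/2}$.

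\medskip\noindent
\textbf{Proposition 1:} \emph{Under Assumptions 1--4, w.p.1, $J(\bar x_N)\to\min_XJ$ and the distance from $\bar x_N$ to}
\[
X^*=\arg\min_{x\in X}\ \|Ax-b\|_m+\rho\|x\|_1
\]
\emph{tends to zero. In particular, if the minimizer $x^*$ is unique, as the statement in \cite{rotd} presupposes, then $\bar x_N\to x^*$ w.p.1.}

\subsection{Proof of Convergence}

By Assumption 3, every $\ell_t$ is $K$-Lipschitz with $K=\sqrt2L+\rho\sqrt{2d}$. The first lemma is the standard three-point inequality for the step (\ref{eq:prox}).

\medskip\noindent
\textbf{Lemma 1:} \emph{We have $\|z_{t+1}-z_t\|\le K\alpha_t$ and, for every $z\in Z$,}
\begin{equation}\label{eq:step}
-2\alpha_t\ell_t(z)\le\|z_t-z\|^2-\|z_{t+1}-z\|^2+K^2\alpha_t^2 .
\end{equation}

\noindent\textbf{Proof:}
Let $\delta=\|z_{t+1}-z_t\|$, so that $\ell_t(z_{t+1})\ge-K\delta$. The function minimized in (\ref{eq:prox}) is $1$-strongly convex, so its value at $z$ exceeds its minimum by at least $\frac12\|z-z_{t+1}\|^2$. Hence
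\[
2\alpha_t\ell_t(z)+\|z-z_t\|^2\ \ge\ \delta^2-2K\alpha_t\delta+\|z-z_{t+1}\|^2 .
\]
Taking $z=z_t$ gives $\delta\le K\alpha_t$. Using $\delta^2-2K\alpha_t\delta\ge-K^2\alpha_t^2$ gives (\ref{eq:step}). \qed

\medskip
Let $\xi_t$ denote any fixed entry of $A_t-A$ or $b_t-b$. There are constants $C$ and $\kappa\in(0,1)$ such that
\begin{equation}\label{eq:mix}
|\xi_t|\le C,\qquad |\E_t\xi_{t+k}|\le C\kappa^k\qquad(t,k\ge0).
\end{equation}
The first bound holds because $A_t$ takes finitely many values and $\|b_t\|\le L+\|A_tx_t\|$. For i.i.d.\ samples the conditional mean is zero. For consecutive transitions, the second bound is the geometric convergence of the law of $s_{t+k}$ to the stationary law.

\medskip\noindent
\textbf{Lemma 2:} \emph{Let $u_t$ be real, $\F_t$-measurable and bounded by a constant, with $u_{t+1}-u_t\to0$. Then $\av{\xi_tu_t}_N\to0$ w.p.1.}

\medskip\noindent\textbf{Proof:}
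Scale so that $|u_t|\le1$, and fix $k$. For $t\ge k$ write
\begin{equation}\label{eq:delay}
\xi_tu_t=\xi_t(u_t-u_{t-k})+u_{t-k}\E_{t-k}\xi_t+v_t,\qquad v_t=u_{t-k}(\xi_t-\E_{t-k}\xi_t),
\end{equation}
and set $v_t=0$ for $t<k$. We have $|v_t|\le2C$. If $s<t-k$, then $v_s$ is $\F_{t-k}$-measurable, so $\E[v_sv_t]=0$. Therefore
\[
\E\av{v_t}_N^2\le\frac{4C^2}{\tau_N^2}\sum_{\substack{s,t\le N\\|s-t|\le k}}\alpha_s\alpha_t\le\frac{c}{\tau_N},
\qquad c=4C^2(2k+1)\max_t\alpha_t .
\]
Let $N_j$ be the first $N$ with $\tau_N\ge j^2$. Then $\sum_{j\ge1}\av{v_t}_{N_j}^2$ has finite mean, so $\av{v_t}_{N_j}\to0$ w.p.1. For $N_j\le N<N_{j+1}$ we have $j^2\le\tau_{N_j}\le\tau_N<(j+1)^2$, whence
\[
|\av{v_t}_N|\le|\av{v_t}_{N_j}|+2C(2j+1)/j^2 .
\]
Thus $\av{v_t}_N\to0$ w.p.1. In (\ref{eq:delay}), the first term on the right tends to zero and the second has absolute value at most $C\kappa^k$. Since $\tau_N\to\infty$, it follows that $\limsup_N|\av{\xi_tu_t}_N|\le C\kappa^k$ w.p.1. Let $k\to\infty$. \qed

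\medskip\noindent\textbf{Proof of Proposition 1:}
Average (\ref{eq:split}) with the weights $\alpha_t$. Jensen's inequality on the left and the telescoping bound (\ref{eq:step}) on the right give, for all $z\in Z$,
\begin{equation}\label{eq:gap}
\psi(\bar x_N,y)-\psi(x,\bar y_N)\le\frac{\|z_0-z\|^2}{2\tau_N}+\frac{K^2}{2}\av{\alpha_t}_N+\av{\Delta_t(z)}_N .
\end{equation}
By (\ref{eq:Delta}), $\Delta_t(z)$ is a linear combination of finitely many products $\xi_tu_t$, where $u_t$ is $1$ or a coordinate of $z_t$. Up to sign, each coefficient is $1$ or a coordinate of $z$. By Lemma 1, each product satisfies the hypotheses of Lemma 2. Since $Z$ is bounded, $\tau_N\to\infty$ and $\alpha_t\to0$, the right side of (\ref{eq:gap}) tends to zero uniformly in $z\in Z$, w.p.1.

Take $x=x^*\in X^*$ and maximize over $y\in Y$. As $\psi(x^*,\bar y_N)\le J(x^*)$, we obtain
\[
0\le J(\bar x_N)-J(x^*)\le\max_{y\in Y}\psi(\bar x_N,y)-\psi(x^*,\bar y_N)\longrightarrow0 .
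\]
So every cluster point of $\bar x_N$ in the compact set $X$ belongs to $X^*$. \qed

\subsection{Extensions}

When there are several minimizers, square-summable stepsizes make the averages converge to one of them. The proof combines a perturbed test function \cite{ky} with the Opial--Passty argument \cite{passty}, used for stochastic proximal iterations in \cite{bianchi}. Only here do we use the theorem that an $L^2$-bounded martingale converges w.p.1.

\medskip\noindent
\textbf{Proposition 2:} \emph{If Assumptions 1--4 hold and $\sum_t\alpha_t^2<\infty$, then $\bar x_N$ converges w.p.1 to a random point of $X^*$.}

\medskip\noindent\textbf{Proof:}
Let $\xi_tu_t$ be one of the products above. Put $U_t=\sum_{k\ge0}\alpha_{t+k}\E_t\xi_{t+k}$ and $M_t=\alpha_t\xi_t+U_{t+1}-U_t$, so that $\E_tM_t=0$. By (\ref{eq:mix}), $|U_t|\le C\sum_k\kappa^k\alpha_{t+k}$, and these bounds are square-summable in $t$ by the triangle inequality in $l_2$. Now
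\[
\alpha_t\xi_tu_t=u_tM_t+(u_tU_t-u_{t+1}U_{t+1})+(u_{t+1}-u_t)U_{t+1}.
\]
Summed over $t$, the first term gives an $L^2$-bounded martingale. The second telescopes, with $U_t\to0$. The third is absolutely summable by Lemma 1 and Cauchy--Schwarz. Hence, w.p.1, $\sum_t\alpha_t\Delta_t(z)$ converges for all $z$ simultaneously.

Let $p$ be a cluster point of $\bar z_N$. Passing to the limit in (\ref{eq:gap}) shows that $p$ is a saddle point of $\psi$ on $Z$. The left side of (\ref{eq:split}) is therefore nonnegative at $z=p$, and (\ref{eq:step}) yields
\[
\|z_{t+1}-p\|^2\le\|z_t-p\|^2+2\alpha_t\Delta_t(p)+K^2\alpha_t^2 .
\]
After subtracting the partial sums of a convergent series, $\|z_t-p\|^2$ is thus non-increasing and bounded below, so it converges. If $q$ is also a cluster point, subtracting $\|z_t-q\|^2$ shows that $(p-q)^\top z_t$ converges. Then so does $(p-q)^\top\bar z_N$, and its limit equals both $(p-q)^\top p$ and $(p-q)^\top q$. Hence $p=q$, so $\bar z_N$ converges, and Proposition 1 places $\lim\bar x_N$ in $X^*$. \qed

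\medskip
For plain soft-thresholding, the subgradient bounds suffice without any compact domain.

\medskip\noindent
\textbf{Proposition 3:} \emph{Let $X=\R^{2d}$, and keep Assumptions 1--4 except for compactness. Then $J(\bar x_N)\to\inf J$ w.p.1. If $J$ has a unique minimizer $x^*$, then $\bar x_N\to x^*$ w.p.1.}

\medskip\noindent\textbf{Proof:}
Lemma 1 does not use compactness. Let $B$ be one of the finitely many values that the sample matrices take with positive probability. By Assumption 1, there are $k$ and $R$, independent of $t$, such that the event $\{A_{t+k}=B,\ \|b_{t+k}\|\le R\}$ has positive conditional probability given $\F_t$. On this event, the subgradient bound at time $t+k$ and Lemma 1 give
\[
\|Bx_t\|\le L+R+kK\|B\|\max_s\alpha_s .
\]
Since $x_t$ is $\F_t$-measurable, this inequality holds w.p.1. So $Qx_t$ is bounded by a constant, where $Q$ is the orthogonal projector onto the span of the rows of all such $B$.

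As $A_t=A_tQ$ and $A=AQ$, the bounds (\ref{eq:mix}) still hold, and $x_t$ may be replaced by $Qx_t$ in (\ref{eq:Delta}). Lemma 2 and (\ref{eq:gap}), maximized over $y$, now show that w.p.1, $\limsup_NJ(\bar x_N)\le J(x)$ for every $x$. The last claim follows because a convex function on $\R^{2d}$ with a unique minimizer has bounded level sets. \qed

\section{Illustrative Examples}\label{sec:ex}

Both examples have one state, with $\phi_t=\phi_t'=r_t=1$, $\gamma=0$ and $\eta=2$. Then
\[
A_t=A=\begin{bmatrix}2&2\\0&1\end{bmatrix},\qquad b_t=b=[2;1],\qquad A^\top b=[4;5],\qquad A[0;\theta]-b=(\theta-1)b .
\]
We take $x_0=y_0=0$ and $X=[-3,3]^2$. Assumptions 1--3 hold, and the soft-thresholded iterates never leave $X$.

\subsection{A Constant Stepsize}\label{sec:step}

Let $m=n=2$, $\alpha_t=\sqrt5$ and $\rho=4/\sqrt5$. By induction, $w_t=0$ and $y_t=c_tb/\sqrt5$. Here $\theta_{t+1}$ is $\theta_t-5c_t$ soft-thresholded at level $4$, and $c_{t+1}$ is $c_t+5(\theta_t-1)$ clipped to $[-1,1]$. From $t=1$ on, $(\theta_t,c_t)$ repeats the cycle
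\[
(0,-1),\ (1,-1),\ (2,-1),\ (3,1),\ (0,1),\ (-1,-1).
\]
Hence $\bar x_N\to[0;5/6]$, where $J=\frac56\sqrt5$. This exceeds $J([0;1])=\frac45\sqrt5$, so the theorem fails for unrestricted stepsizes. The condition $\sum_t\alpha_t=\infty$ cannot be dropped either, since by Lemma 1 the iterates travel a distance of at most $K\sum_t\alpha_t$.

\subsection{Rescaling in Place of Projection}

In \cite{rotd}, $\Pi_n$ is introduced as the projection onto $Y$, and the choices proposed for RO-TD are $n\in\{1,2,\infty\}$. The formulas given there for $n=2$ and $n=\infty$ are the Euclidean projections. The formula given for $n=3,4,\dots$ is the rescaling $y\mapsto y/\max(1,\|y\|_n)$. This is a different map, and the theorem fails for it.

Indeed, let $n=3$, $m=3/2$ and $\rho=5/\|b\|_3$. For any stepsizes, rescaling keeps $x_t=0$ and $y_t=-c_tb$ with $0\le c_t\le1/\|b\|_3$, because $\|A^\top y_t\|_\infty=5c_t\le\rho$. But
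\[
J(0)=\|b\|_{3/2}>2.44>2.41>\rho=J([0;1]).
\]
With the Euclidean projection, Proposition 1 holds for every $n\in[1,\infty]$.

\section{Conclusions}

Under Assumptions 1--4, the convergence of RO-TD follows from two facts: the errors of a proximal step telescope, and mixing noise averages to zero against a slowly moving sequence. The proof of Proposition 1 uses the samples only through (\ref{eq:mix}) and the subgradient bounds. It uses the penalty only through its convexity and its Lipschitz constant on $X$. It therefore applies unchanged to the ridge penalty and to the two-parameter penalty $\rho_1\|\theta\|_1+\rho_2\|w\|_1$, both of which are proposed in \cite{rotd}.

\end{document}
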